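\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{On averaging independent replicas in stochastic optimization:\\ exact minimizers and the price of not interacting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the minimizer of a smooth, strongly convex function be computed from noisy gradients by averaging many independent runs, or must the runs interact? We determine the best error that averaging can achieve, over all algorithms that a run might use. With $N$ runs of fixed length in dimension $d$, interaction divides the mean square error by $N$. We prove that without interaction the optimal factor is of order $1+(\log N)/d$. If only the expected length of a run is constrained, the optimal factor is of order $N/\log^2N$. It improves to $N/(\log\log N)^2$ when the objective has any fixed number of additional derivatives, and to $N/(\log^*N)^2$ when it is analytic. Even for analytic objectives, no estimator of the minimizer with finite variance and finite expected cost is unbiased. Our lower bounds also show that the logarithmic overhead of multilevel Monte Carlo estimators of the minimizer is unavoidable.
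\end{abstract}

\section{Introduction}

A gradient method with a fixed step-size and noisy gradients ends up fluctuating near the minimizer $x^*$ of its objective $f$. Borovykh, Kantas, Parpas and Pavliotis \cite{bkpp} ask how $x^*$ can be computed exactly in spite of the noise. They list three remedies: let the step-size decrease, average independent replicas, or let the replicas interact. For the third they study the mirror descent system
\begin{equation}\label{eq:ismd}
dz^i_t=-\nabla f(x^i_t)\,dt+\sum_{j=1}^NA_{ij}(z^j_t-z^i_t)\,dt+\sigma\,dB^i_t,\qquad x^i_t=\nabla\Phi^*(z^i_t),
\end{equation}
and they give upper bounds and experiments in favor of interaction.

An upper bound for one algorithm cannot rank the three remedies. Averaging removes variance and leaves bias, so independent replicas are as good as interacting ones if their bias can be removed cheaply. Many devices for reducing bias are available, among them a change of mirror map, extrapolation in the step-size, and randomization of the running time. A fair comparison has to allow all of them.

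We therefore let a replica run any algorithm. As in a time discretization of \eqref{eq:ismd}, each step gives it one noisy gradient,
\begin{equation}\label{eq:oracle}
Y_t=\nabla f(x_t)+\sigma\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d)\ \text{independent},
\end{equation}
at a point $x_t$ of its choice. Our aim is to find, up to constant factors, the smallest worst-case error of the average of $N$ such replicas.

\subsection{Related Literature}

Variance reduction by coupled mirror descent was proposed in \cite{rb} and developed in \cite{bkpp}. Averages of independent runs were analyzed in \cite{zinkevich,zdw}. Under additional smoothness, \cite{zdw} obtains an error $O(1/(NT)+1/T^2)$ with $T$ samples per run, and improves the second term by a bias correction. Extrapolation for fixed step-sizes is studied in \cite{ddb}. It was shown in \cite{ssz} that the average of empirical minimizers can fail to improve with $N$. These results concern particular estimators. The lower bounds of \cite{wbss} cover all algorithms with intermittent communication, and any way of combining their outputs. They hold in very high dimension and are tight up to logarithms. We treat averaging in every dimension, where the logarithms turn out to be the whole effect.

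Random running times were used to remove bias in \cite{mcleish,rg}, building on multilevel Monte Carlo \cite{giles}; see \cite{wbg} for their role in parallel computation. The closest work to ours is \cite{asi}. It estimates $x^*$ from stochastic gradients with bias $\delta$, with expected cost and variance both $O(\log(1/\delta))$, and it obtains zero bias when exact gradients are available. Unbiased estimators of finite variance and expected cost are known for least squares \cite{kahale}, and for smooth problems in which sample average approximations can be solved \cite{bgp}. The latter requires evaluating one sample at many points, which \eqref{eq:oracle} does not allow. We know of no earlier proof that the logarithms in \cite{asi} are necessary.

Several of our tools come from statistics. Moment matching for nonsmooth functionals is used in \cite{lns,cl}. We apply the deconvolution kernels of \cite{sc} through signed weights, in the manner of \cite{tbg}. Cancelling Gaussian noise by imaginary noise is due to \cite{stefanski}. The integration by parts in Section \ref{sec:cascade} is the one behind the van Trees inequality \cite{gl}. Theorem \ref{thm:exact} adapts to sequential queries the classical obstructions to unbiased estimation of pointwise functionals \cite{rosenblatt,lb}.

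\subsection{Contributions and Organization}

A single run of $T$ steps with a decreasing step-size has error of order $d\sigma^2/T$, and $N$ interacting particles have error of order $d\sigma^2/(NT)$. Our results locate independent replicas between these two baselines.
\begin{itemize}
\item If each replica makes at most $T\ge C_0\log(eN)$ queries, the optimal error is of order
\[
\frac{d\sigma^2}{T\,\bigl(1+\frac{\log N}{d}\bigr)}
\]
(Theorem \ref{thm:fixed}). Fewer than $e^d$ replicas thus gain only a constant factor over one. The lower bound extends to particles with limited communication.
\item If each replica makes at most $T$ queries in expectation, the optimal error is of order
\[
\frac{d\sigma^2}{NT}\,\ell(N)^2,\qquad
\ell(N)=\begin{cases}\log(eN)&\text{for Lipschitz gradients},\\ \log\log N&\text{for any higher finite smoothness},\\ \log^*N&\text{for analytic objectives}\end{cases}
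\]
(Theorem \ref{thm:random}). The main new ingredient is an inequality between bias, variance and expected cost in which the contributions of different scales add up (Proposition \ref{prop:cascade}).
\item No replica of finite variance and finite expected cost has mean $x^*$ for all analytic objectives. Nor can any ergodic algorithm, such as a stable discretization of \eqref{eq:ismd} with fixed step-size and fixed $N$, attain error $O(1/n)$ from $n$ queries on all of them (Theorem \ref{thm:exact}).
\end{itemize}
Section \ref{sec:background} sets up the problem and recalls the baselines. Sections \ref{sec:fixed}, \ref{sec:random} and \ref{sec:exact} prove the three results in turn, and Section \ref{sec:conclusion} concludes. One construction is deferred to the Appendix.

\subsubsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $H(P|P')$ for relative entropy. The number of times the logarithm must be applied to $N$ to reach a value at most $1$ is $\log^*N$. Positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

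\section{Background}\label{sec:background}

\subsection{Preliminaries}

Fix $0<\mu<1<L$. Any pair $\mu<L$ takes this form after $f$ is multiplied by a constant.

\begin{assumption}\label{ass:f}
The objective belongs to the class $\F_1$ of functions $f\in C^2(\R^d)$ with $\mu I_d\preceq\nabla^2f\preceq LI_d$ and $|x^*|\le\sigma\sqrt d$.
\end{assumption}

The bound on $x^*$ removes the initial phase in which noise plays no role. A fixed step-size run completes that phase in logarithmically many steps. We also use smaller classes, defined by fixed numbers $M,\varrho>0$.
\begin{itemize}
\item For an integer $s\ge2$, $\F_s$ consists of the $f\in\F_1$ whose derivatives of orders $3,\dots,s+1$ are bounded in norm by $M$.
\item $\F_\omega$ consists of the $f\in\F_1$ for which $\nabla f(x)-x$ extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<\varrho\}$ and is bounded there by $M$.
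\end{itemize}
In statements about $\F_1$, constants depend only on $\mu$ and $L$. For the other classes they may also depend on $s,M,\varrho,d,\sigma$. They never depend on $N$ or $T$. Replacing $f$ by $\sigma^{-2}f(\sigma\,\cdot)$ changes only $M$ and $\varrho$, so \emph{we take $\sigma=1$ in all proofs}.

A \emph{replica} chooses each query point in \eqref{eq:oracle} as a measurable function of a random seed and the earlier answers. After an almost surely finite stopping time $\tau$ it outputs $X\in\R^d$. Its \emph{transcript} consists of the seed and the answers. It may depend on the class and on $N,T,\sigma$. For independent copies $X^1,\dots,X^N$,
\begin{equation}\label{eq:bv}
\E_f\Bigl|\frac1N\sum_{i=1}^NX^i-x^*\Bigr|^2=|\E_fX-x^*|^2+\frac1N\E_f|X-\E_fX|^2 .
\end{equation}
Let $\mathcal E_\F(N,T)$ be the infimum of the supremum of \eqref{eq:bv} over $f\in\F$, taken over replicas with $\E_f\tau\le T$ for all $f\in\F$. Let $\mathcal E^{\rm fix}(N,T)$ be the same quantity for $\F_1$ and replicas with $\tau\le T$. Throughout, $T$ is an integer.

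\subsection{Decreasing step-sizes and interacting particles}

The two results of this subsection are standard.

\begin{lemma}[A single run with decreasing step-size]\label{lem:sgd}
For each $n\ge1$ there is a replica with $n$ queries whose output $X_n$ satisfies, for $f\in\F_1$ and $u\ge0$,
\[
\E|X_n-x^*|^2\le\frac{Cd\sigma^2}{n},\qquad
\mathbb P\Bigl(|X_n-x^*|>\frac{C\sigma(\sqrt d+u)}{\sqrt n}\Bigr)\le e^{-u^2}.
\]
For $f\in\F_2$ it also satisfies $|\E X_n-x^*|\le C/n$.
\end{lemma}
\begin{proof}
Let $x_1=0$, $x_{t+1}=x_t-\eta_tY_t$ with $\eta_t=2/(\mu t+2L)$, and $X_n=x_{n+1}$. By induction, a nonnegative sequence with
\begin{equation}\label{eq:rec}
u_{t+1}\le(1-\mu\eta_t)u_t+v\eta_t^2
\end{equation}
satisfies $u_t\le C(u_1+v)/t$. The map $x\mapsto x-\eta_t\nabla f(x)$ is $(1-\mu\eta_t)$-Lipschitz. Hence $\E|x_t-x^*|^2$ obeys \eqref{eq:rec} with $v=d$. The squared Lipschitz constant of $x_t$ as a function of the noise obeys it with $v=1$, and Gaussian concentration gives the tail bound. For $f\in\F_2$, linearize $\nabla f$ at $x^*$. The remainder has expected norm at most $M\E|x_t-x^*|^2\le C\eta_t$, so $|\E x_t-x^*|$ obeys \eqref{eq:rec} with $v=C$.
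\end{proof}

\begin{proposition}[Interacting particles]\label{prop:int}
Let $f\in\F_1$, $x_1^i=0$ and $x^i_{t+1}=\sum_jA_{ij}(x^j_t-\eta_tY^j_t)$ with $A_{ij}=1/N$. If $T\ge C\log(eN)$, suitable step-sizes give $\E|x^i_{T+1}-x^*|^2\le Cd\sigma^2/(NT)$.
\end{proposition}
\begin{proof}
The particles coincide, and their mean square error obeys \eqref{eq:rec} with $v=d/N$ whenever $\eta_t\le1/L$. After $\lfloor T/2\rfloor$ steps of size $1/L$ it is at most $Cd/N$. Continue with the step-sizes of Lemma \ref{lem:sgd}.
\end{proof}

\section{Replicas with a fixed running time}\label{sec:fixed}

\begin{theorem}[Optimal error with a fixed running time]\label{thm:fixed}
There is a constant $C_0$ such that, for all $d,N\ge1$ and $T\ge C_0\log(eN)$,
\[
\mathcal E^{\rm fix}(N,T)\asymp\frac{d\sigma^2}{T\bigl(1+\frac{\log N}{d}\bigr)}.
\]
\end{theorem}

\subsection{A lower bound for limited communication}

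We prove the lower bound for a wider family of systems. The particles may run different algorithms, share their seeds and communicate. We say that a system has \emph{reach} $Q$ if for each $i$ there is a fixed set $\mathcal C_i$ of at most $Q$ queries with the following property: the query points in $\mathcal C_i$ and the output $X^i$ are computed from the seeds and from earlier answers in $\mathcal C_i$. Independent replicas have reach $T$. Weights of either sign can be absorbed in the outputs.

\begin{proposition}[Averaging adds little to the reach]\label{prop:reach}
A system of $N$ particles with integrable outputs and reach $Q\ge\log(eN)$ satisfies
\[
\varepsilon^2:=\sup_{f\in\F_1}\E_f\Bigl|\frac1N\sum_iX^i-x^*\Bigr|^2\ge\frac{c\,d\sigma^2}{Q\bigl(1+\frac{\log N}{d}\bigr)}.
\]
\end{proposition}
\begin{proof}
Assume $\varepsilon<\infty$, and set
\[
k=d+\lceil\log N\rceil,\qquad R=\tfrac14\sqrt{k/Q},\qquad r=\frac{Rd}{6k}.
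\]
A maximal $r$-separated set $\{\theta_j\}$ in the ball $\{|\theta|\le R\}$ has at least $(6k/d)^d$ points. The polynomials of degree at most $k$ form a space of smaller dimension, since $\binom{k+d}{d}\le(2ek/d)^d$. Hence there are real numbers $w_j$ with
\begin{equation}\label{eq:moments}
\sum_j|w_j|=1,\qquad\sum_jw_jp(\theta_j)=0\quad\text{whenever }\deg p\le k.
\end{equation}

Let $\beta(v)=v_1\beta_0(|v|^2)$, where $\beta_0$ is a fixed smooth function with $\beta_0(0)=1$ that vanishes on $[1/5,\infty)$. Then $\nabla\beta(0)=e_1$, and the gradient and Hessian of $\beta$ are bounded independently of $d$. Define
\[
\Psi(\theta)=\tfrac12|\theta|^2+c_1r^2\sum_j\operatorname{sign}(w_j)\,\beta\Bigl(\frac{\theta-\theta_j}{r}\Bigr),\qquad f_\theta(x)=\Psi^*(x)-\theta\cdot x,
\]
where $\Psi^*$ is the convex conjugate. The bumps have disjoint supports, so $L^{-1}I_d\preceq\nabla^2\Psi\preceq\mu^{-1}I_d$ for small $c_1$. The minimizer of $f_\theta$ is $x^*(\theta)=\nabla\Psi(\theta)$. For $|\theta|\le R$ its norm is at most $2R\le\sqrt d$, so $f_\theta\in\F_1$. By \eqref{eq:moments},
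\begin{equation}\label{eq:signal}
\sum_jw_j\,x^*_1(\theta_j)=c_1r .
\end{equation}

An answer has the form $\nabla\Psi^*(x_t)-V_t$ with independent $V_t\sim\mathcal N(\theta,I_d)$. Thus $X^i$ is a function of the seeds and of $(V_t)_{t\in\mathcal C_i}$, and this function does not depend on $\theta$. Let $\Pi_i$ be conditional expectation given these variables when $\theta=0$. By independence, the projections $\Pi_i$ commute. Let $S$ be the first coordinate of $\frac1N\sum_iX^i$, minus its mean at $\theta=0$, and put $S_i=\Pi_i\prod_{l<i}(I-\Pi_l)S$. The operator $\prod_l(I-\Pi_l)$ annihilates constants and every $X^i$. Therefore $S=\sum_iS_i$ almost surely, for every $\theta$ because the laws are equivalent. The $S_i$ are orthogonal at $\theta=0$, so there $\sum_i\|S_i\|_2\le\sqrt N\varepsilon$.

The likelihood ratio of $(V_t)_{t\in\mathcal C_i}$ with respect to $\theta=0$ has the Hermite expansion
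\[
\Lambda^i_\theta=e^{u\cdot G-|u|^2/2}=\sum_{\alpha\in\mathbb N_0^d}\frac{u^\alpha}{\alpha!}\mathrm{He}_\alpha(G),\qquad u=\sqrt{|\mathcal C_i|}\,\theta,
\]
where $G$ is standard Gaussian at $\theta=0$. For $|\theta|\le R$ we have $|u|^2\le k/16$. The sum of the terms of degree greater than $k$ then has squared norm
\[
\sum_{n>k}\frac{|u|^{2n}}{n!}\le\sum_{n>k}\Bigl(\frac e{16}\Bigr)^n\le5^{-k}\le\frac1N.
\]
The other terms cancel in $\sum_jw_j\Lambda^i_{\theta_j}$ by \eqref{eq:moments}. Consequently
\[
\Bigl|\sum_jw_j\E_{\theta_j}S\Bigr|\le\sum_i\|S_i\|_2\Bigl\|\sum_jw_j\Lambda^i_{\theta_j}\Bigr\|_2\le\varepsilon .
\]
The bias at each $\theta_j$ is at most $\varepsilon$, and $\sum_jw_j=0$. Comparison with \eqref{eq:signal} gives $c_1r\le2\varepsilon$. Finally, $r^2=d^2/(576kQ)$.
\end{proof}

\subsection{Attaining the bound with signed weights}

The logarithmic gain is real. A replica can reproduce the expected output of a run with less noise, at the price of a large variance which the average then removes.

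\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Only the upper bound remains. Fix an even probability density $p$ on $\R$ whose characteristic function $\hat p$ is smooth and supported in $[-1,1]$. The normalized square of a real, even Schwartz function with spectrum in $[-\frac12,\frac12]$ is an example. For $\kappa\ge1$ define a real function $q_\kappa$ by
\[
\hat q_\kappa(\xi)=\hat p(\xi/\sqrt\kappa)\,e^{\xi^2/2}.
\]
Then $\int q_\kappa=1$. The Cauchy--Schwarz inequality and Plancherel's identity, applied to $\hat q_\kappa$ and its third derivative, give $\int(1+u^2)|q_\kappa(u)|\,du\le e^{C\kappa}$.

Let $U\in\R^d$ have independent coordinates with density $|q_\kappa|/\|q_\kappa\|_{L^1}$, and give it the weight $W(U)=\prod_{l=1}^d\bigl(\|q_\kappa\|_{L^1}\operatorname{sign}q_\kappa(U_l)\bigr)$. Let $P\in\R^d$ have independent coordinates with density $p$. Taking Fourier transforms shows that, for an independent standard Gaussian $\zeta$ and measurable $F$ of polynomial growth,
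\begin{equation}\label{eq:emulate}
\E\bigl[W(U)F(\zeta+U)\bigr]=\E F(P/\sqrt\kappa).
\end{equation}
A \emph{step with parameters $(n,\kappa)$} averages $n$ answers at the current point $x$ to get $\bar Y$, draws $U$, and moves to $x-L^{-1}(\bar Y+U/\sqrt n)$.

Let $K\ge1$, $\gamma=1-\mu/L$, and let $J$ be the least integer with $K\gamma^{J/2}<1$. Start from the output $y$ of Lemma \ref{lem:sgd} with $\lfloor T/2\rfloor$ queries. For $j=J-1,\dots,0$, in this order, make a step with parameters
\[
n_j=\lceil cT\gamma^{j/2}\rceil,\qquad\kappa_j=K\gamma^{j/2}.
\]
Call the final point $y'$ and the product of the weights $W$. The output is $X=y+W(y'-y)$.

Since $\E[W\mid y]=1$, we have $\E X=\E[Wy']$. By \eqref{eq:emulate} and Fubini's theorem, this is the mean of the final point of an ordinary gradient method, whose noise at step $j$ is centered and has second moment at most $Cd/(n_j\kappa_j)$. A noise-free step contracts distances by $\gamma$. Hence
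\[
|\E X-x^*|^2\le\gamma^{2J}\frac{Cd}T+\sum_{j<J}\gamma^{2j}\frac{Cd}{TK\gamma^j}\le\frac{Cd}{TK}.
\]
Without the weights, Minkowski's inequality gives
\[
\|y'-x^*\|_2\le\|y-x^*\|_2+\sum_{j<J}\gamma^je^{CK}\sqrt{d/n_j}\le e^{CK}\sqrt{d/T}.
\]
Also $|W|\le\exp(Cd\sum_j\kappa_j)\le e^{CdK}$. Thus $\E|X-x^*|^2\le e^{C_1dK}d/T$ for a constant $C_1$.

Take $K=\log N/((C_1+1)d)$ if this is at least $1$. Then $e^{C_1dK}/N=e^{-dK}\le1/K$, and \eqref{eq:bv} is at most $Cd/(TK)$. The number of queries is at most $T/2+cT/(1-\sqrt\gamma)+J$, which is at most $T$ for small $c$ and large $C_0$. If $\log N<(C_1+1)d$, Lemma \ref{lem:sgd} already gives the claim.
\end{proof}

\subsubsection{On the tradeoff between communication and variance reduction}

By Proposition \ref{prop:reach}, the error $d\sigma^2/(NT)$ requires a reach of order at least $NT/(1+\frac{\log N}d)$. When $N\le e^d$, some particle must therefore be influenced by a fixed fraction of all the queries before the final average is taken. This holds for every interaction matrix and mirror map. It also holds if samples can be reused, because in the proof $V_t$ determines the whole sample function $\Psi^*(x)-V_t\cdot x$. Applied to one particle with $NT$ queries, the proposition shows that the rate in Proposition \ref{prop:int} is optimal.

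\section{Replicas with a random running time}\label{sec:random}

If a replica may occasionally run for a very long time, most of the loss can be recovered. The next theorem says how much remains.

\begin{theorem}[Optimal error with a random running time]\label{thm:random}
Let $T\ge2$. For all $d,N\ge1$,
\[
\mathcal E_{\F_1}(N,T)\asymp\frac{d\sigma^2}{NT}\log^2(eN).
\]
For each $s\ge2$, and for $N$ large enough in terms of $T$ and the class,
\[
\mathcal E_{\F_s}(N,T)\asymp\frac{d\sigma^2}{NT}(\log\log N)^2,\qquad
\mathcal E_{\F_\omega}(N,T)\asymp\frac{d\sigma^2}{NT}(\log^*N)^2 .
\]
\end{theorem}

For the lower bound we use objectives whose minimizer can be moved at each of $K$ nested scales. A replica with small bias must respond to each of these movements. It cannot detect a fine movement before it has located the coarser ones, so different scales are handled by runs of different lengths. Each scale then takes its own share of both the variance and the cost.

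\subsection{A multiscale information inequality}\label{sec:cascade}

Let $d=1$, and let $\epsilon_1,\dots,\epsilon_K>0$ satisfy $\epsilon_{k+1}\le\epsilon_k/2$. Consider objectives $f_a\in\F_1$ indexed by $a\in\prod_k[-\epsilon_k,\epsilon_k]$, such that $g_a(x)=f_a'(x)$ is smooth in $(a,x)$. Write $x^*(a)$ for the minimizer and $\partial_k$ for $\partial/\partial a_k$. We call the family a \emph{cascade} if there are measurable functions $\phi_k(x)=\phi_k(x;a_1,\dots,a_{k-1})\in[0,1]$ such that, for all $a$ and $x$:
\begin{itemize}
\item[(C1)] $\partial_kx^*(a)\ge\frac12$;
\item[(C2)] $|\partial_kg_a(x)|^2\le4\phi_k(x)$;
\item[(C3)] for $k<K$, the average of $\phi_{k+1}(x)$ over $a_k\in[-\epsilon_k,\epsilon_k]$ is at most $\phi_k(x)/16$.
\end{itemize}
Let $\bE$ denote expectation when $a$ is uniformly distributed and a given replica is run on $f_a$. Put $t_0=0$, $t_j=\lfloor\epsilon_j^{-2}/64\rfloor$ and
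\[
m_{j,k}=\bE\sum_{t\le\tau\wedge t_j}\phi_k(x_t).
\]
This measures the number of queries made at scale $k$ up to time $t_j$.

\begin{lemma}[Fine scales are rarely visited early]\label{lem:occ}
For $1\le j\le k<K$ we have $m_{j,k+1}\le m_{j,k}/4$. Moreover, $\sum_jm_{j,j}\le\frac43\bE\tau$.
\end{lemma}
\begin{proof}
Obtain $a'$ from $a$ by resampling $a_k$ independently. Let $P_a,P_{a'}$ be the laws of the transcript up to time $\tau\wedge t_j$. Since $\phi_k$ does not depend on $a_k$, (C2) gives $|g_a-g_{a'}|^2\le16\epsilon_k^2\phi_k$. By the chain rule for relative entropy,
\[
H(P_a|P_{a'})\le8\epsilon_k^2\,\E_a\sum_{t\le\tau\wedge t_j}\phi_k(x_t).
\]
The function $F=\sum_{t\le\tau\wedge t_j}\phi_{k+1}(x_t;a_1,\dots,a_k)$ takes values in $[0,t_j]$. The entropy inequality $\E_a\varphi\le H(P_a|P_{a'})+\log\E_{a'}e^\varphi$, together with $e^u\le1+2u$ on $[0,1]$, yields
\[
\E_aF\le t_jH(P_a|P_{a'})+2\,\E_{a'}F .
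\]
Average over $(a,a')$. The law $P_{a'}$ does not depend on $a_k$, so (C3) applies to the last term. We get
\[
m_{j,k+1}\le\bigl(8t_j\epsilon_k^2+\tfrac18\bigr)m_{j,k}\le\tfrac14m_{j,k}.
\]
Next, $m_{j,j}\le m_{j-1,j}+\bE[\tau\wedge t_j-\tau\wedge t_{j-1}]$. Here $m_{0,1}=0$, and $m_{j-1,j}\le m_{j-1,j-1}/4$ for $j\ge2$. Summing over $j$ gives the second claim.
\end{proof}

\begin{proposition}[Bias, variance and cost on a cascade]\label{prop:cascade}
Suppose that $\bE\tau\le T$ and $T\epsilon_1^2\le1/384$. Let $\Delta=X-x^*(a)$ and $b(a)=\E_a\Delta$. Then, with norms taken under $\bE$,
\begin{equation}\label{eq:cascade}
\frac K4\le37\sqrt T\,\|\Delta\|_2+\frac{4\|b\|_2}{\epsilon_K}.
\end{equation}
\end{proposition}
\begin{proof}
Assume $\|\Delta\|_2<\infty$. A complete transcript has density $p_a=\prod_{t\le\tau}(2\pi)^{-1/2}e^{-(Y_t-g_a(x_t))^2/2}$ with respect to a measure that does not depend on $a$. Thus $\partial_k\log p_a=S^k_\tau$, where
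\[
S^k_n=\sum_{t\le n}\partial_kg_a(x_t)\,\zeta_t .
\]
This is a martingale, and (C2) gives $\|S^k_{\tau\wedge t_j}\|_2^2\le4m_{j,k}$.

Let $w_k=1-a_k^2/\epsilon_k^2$ and $w_k'=\partial_kw_k$, so that $|w_k'|\le2/\epsilon_k$. For each transcript, the integral of $\partial_k(w_k\Delta\,p_a)$ over $a_k$ is zero. Integrate this identity over the other coordinates of $a$ and over the transcripts with $\tau\le t_k$. Every term is integrable by the Cauchy--Schwarz inequality, and we obtain
\begin{align}
\bE\bigl[w_k\,\partial_kx^*\,\ind_{\tau\le t_k}\bigr]
&=\bE\bigl[\Delta\,\ind_{\tau\le t_k}(w_kS^k_\tau+w_k')\bigr]\notag\\
&=\bE\bigl[\Delta\,(\ind_{\tau\le t_k}w_kS^k_\tau-\ind_{\tau>t_k}w_k')\bigr]+\bE[b\,w_k'].\label{eq:ibp}
\end{align}
Since $\tau$ is an integer, $\tau>t_k$ implies $\tau\ge\epsilon_k^{-2}/64$. By Markov's inequality this has probability at most $1/6$. As $\bE w_k=2/3$, (C1) shows that the left side of \eqref{eq:ibp} is at least $1/4$. Summing over $k$ gives
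\[
\frac K4\le\|\Delta\|_2\bigl(\|Z_1\|_2+\|Z_2\|_2\bigr)+\frac{4\|b\|_2}{\epsilon_K},\qquad
Z_1=\sum_k\ind_{\tau\le t_k}w_kS^k_\tau,\quad Z_2=\sum_k\ind_{\tau>t_k}w_k' .
\]

It remains to bound both norms independently of $K$. Every index that contributes to $Z_2$ has $1/\epsilon_k\le8\sqrt\tau$. The numbers $1/\epsilon_k$ at least double with $k$, so $|Z_2|\le32\sqrt\tau$. On the event $t_{j-1}<\tau\le t_j$ we have $Z_1=\sum_{k\ge j}w_kS^k_{\tau\wedge t_j}$, and $Z_1=0$ outside these events. By Minkowski's inequality and Lemma \ref{lem:occ},
\[
\|Z_1\|_2^2\le\sum_j\Bigl(\sum_{k\ge j}2\sqrt{m_{j,k}}\Bigr)^2\le16\sum_jm_{j,j}\le\frac{64}3T .
\]
Hence $\|Z_1\|_2+\|Z_2\|_2\le37\sqrt T$.
\end{proof}

\subsection{Constructing cascades}

\begin{lemma}[Cascades in the three classes]\label{lem:construct}
Let $d=1$ and $T\ge1$. For each class there is a constant $\eta\in(0,1/20]$ and a sequence $(\epsilon_k)$ with $\epsilon_1\le\eta/\sqrt T$ such that, for every $K$, the class contains a cascade with amplitudes $\epsilon_1,\dots,\epsilon_K$. For $\F_s$ with $s\ge1$ we have $\epsilon_1=\eta T^{-s/2}$ and $\epsilon_{k+1}=\eta(\epsilon_k/16)^s$. For $\F_\omega$ we have $\epsilon_{k+1}\ge\exp(-C/\epsilon_k^2)$.
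\end{lemma}
\begin{proof}
Given a bump $\chi$ and radii $r_k$ with $r_1=T^{-1/2}$, define
\[
g_0(x)=x,\qquad g_k(x)=g_{k-1}(x)-a_k\,\chi\Bigl(\frac{x-c_{k-1}}{r_k}\Bigr),
\]
where $c_k$ is the zero of $g_k$. Take $g_a=g_K$, so that $x^*(a)=c_K$. For $j\ge k$,
\begin{equation}\label{eq:deriv}
\partial_kg_j(x)=-\chi\Bigl(\frac{x-c_{k-1}}{r_k}\Bigr)+\sum_{k<i\le j}\frac{a_i}{r_i}\,\chi'\Bigl(\frac{x-c_{i-1}}{r_i}\Bigr)\partial_kc_{i-1}.
\end{equation}
We will take $\eta$ small. The constants in $C\eta$ and $O(\eta)$ below do not depend on it.

\emph{Finite smoothness.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Set $\epsilon_k=\eta r_k^s$ and $r_{k+1}=\epsilon_k/16$. We take $c_k=a_1+\dots+a_k$ and check that it is the zero of $g_k$. Let $I_k=[c_{k-1}-r_k,c_{k-1}+r_k]$. Since $\epsilon_k+r_{k+1}<r_k/2$, the interval $I_{k+1}$ lies in the middle half of $I_k$, where the $k$th bump equals $1$. Therefore $g_k(c_k)=0$, and at each point at most one bump is not locally constant. It follows that $|g_k'-1|\le C\eta$ and $|g_k^{(n)}|\le C\eta$ for $2\le n\le s$. As $|c_K|\le2\eta$, we have $f_a\in\F_s$.

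Take $\phi_k=\ind_{I_k}$. Then (C1) holds because $\partial_kc_K=1$. By \eqref{eq:deriv}, $|\partial_kg_a|\le(1+C\eta)\phi_k$, which gives (C2). The probability over $a_k$ that a given $x$ lies in $I_{k+1}$ is at most $r_{k+1}/\epsilon_k=1/16$, and it is zero if $x\notin I_k$. This is (C3).

\emph{Analytic objectives.} Let $\chi(u)=e^{-u^2}$, $\epsilon_k=\eta r_ke^{-\varrho^2/r_k^2}$ and $r_{k+1}=\eta\epsilon_k$. The stated bound on $\epsilon_{k+1}$ follows. On the strip $|\operatorname{Im}z|<\varrho$ we have $|g_a(z)-z|\le\eta\sum_kr_k\le2\eta$. Also $\sum_k\epsilon_k/r_k\le C\eta$, so $|g_k'-1|\le C\eta$ on $\R$. Thus $f_a\in\F_\omega$.

From $g_j(c_{j-1})=-a_j$ we get $|c_j-c_{j-1}|\le2\epsilon_j$. Hence $|c_j-c_{k-1}|\le4\eta r_k$ for $j\ge k$, and the first term of \eqref{eq:deriv} at $x=c_j$ is $-1+O(\eta)$. If $|\partial_kc_i|\le2$ for $i<j$, the sum in \eqref{eq:deriv} is $O(\eta)$. Induction on $j$ therefore gives
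\[
\partial_kc_j=-\frac{(\partial_kg_j)(c_j)}{g_j'(c_j)}\in[\tfrac12,2],\qquad j\ge k,
\]
and in particular (C1).

Let $u_k=|x-c_{k-1}|/r_k$ and $\phi_k=e^{-2u_k}$. For $i>k$ we have $u_i\ge u_k-1$. Since $\chi(u)\le e^{1/4-|u|}$ and $|\chi'(u)|\le Ce^{-|u|}$, formula \eqref{eq:deriv} gives $|\partial_kg_a|\le(e^{1/4}+C\eta)e^{-u_k}$. This proves (C2). Finally $u_{k+1}\ge2|x-c_k|/r_k\ge2u_k-1$, so
\[
\phi_{k+1}(x)\le e\,\phi_k(x)\,e^{-|x-c_k|/r_{k+1}}.
\]
When $a_k$ is uniform, $c_k$ has density at most $1/\epsilon_k$. The average of the right side is thus at most $2e\eta\,\phi_k(x)$, which proves (C3).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:random}]
Let $d=1$, and let $K$ be the last index with $\epsilon_K\ge\eta/\sqrt{NT}$. The recursions in Lemma \ref{lem:construct} give $K\ge c\log(eN)$ for $\F_1$. For $N$ large in terms of $T$, they give $K\ge c\log\log N$ for $\F_s$ and $K\ge c\log^*N$ for $\F_\omega$. Let $\varepsilon^2$ be the average of \eqref{eq:bv} over the cascade. Then $\|b\|_2\le\varepsilon$ and $\|\Delta\|_2\le\sqrt N\varepsilon$. So \eqref{eq:cascade} yields $\varepsilon^2\ge cK^2/(NT)$.

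In dimension $d$, take $f(x)=\sum_lf_{a^{(l)}}(x_l)$ with independent uniform parameters $a^{(l)}$. In the analytic case use $M/\sqrt d$ in place of $M$ for the summands. Then $f$ lies in the required class. If all parameters except $a^{(l)}$ are fixed, the $l$th coordinate of a replica is a one-dimensional replica, with the noise in the other coordinates as part of its seed. The bound above therefore applies to each coordinate, and we add these bounds.
\end{proof}

\subsection{Matching upper bounds}

For analytic objectives we need a run of fixed length with very small bias. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}[Small bias for analytic objectives]\label{lem:analytic}
For each $n\ge1$ there is a replica with at most $n$ queries such that, for $f\in\F_\omega$, we have $\E|X_n-x^*|^2\le C/n$ and $|\E X_n-x^*|\le Ce^{-n^c}$.
\end{lemma}

We combine such runs by the randomized telescoping sum of \cite{mcleish,rg}. For $\F_1$ this is essentially the estimator of \cite{asi}. For the other classes the levels can be spaced much further apart.

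\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:random}]
Lemmas \ref{lem:sgd} and \ref{lem:analytic} provide outputs $X_n$ with
\[
\E|X_n-x^*|^2\le\frac{Cd}n,\qquad|\E X_n-x^*|^2\le\frac{Cd}{G(n)},
\]
where $G(n)$ is $2n$ for $\F_1$, $2n^2$ for $\F_s$, and $2n\lceil e^{n^c}\rceil$ for $\F_\omega$. Let $n_0=\lfloor T/2\rfloor$ and $n_k=G(n_{k-1})$, and let $K$ be the first index with $n_K\ge NT$. In the ranges of $N$ in the theorem, $K$ is at most a constant times $\log(eN)$, $\log\log N$ and $\log^*N$, respectively.

Let $D_k$ be a copy of $X_{n_k}$ minus the average of $n_k/n_{k-1}$ independent copies of $X_{n_{k-1}}$. It costs at most $2n_k$ queries, and \eqref{eq:bv} gives $\E|D_k|^2\le Cd/n_k$. Let $B_k$ be Bernoulli variables with means $p_k=n_0/(2Kn_k)$. With all ingredients independent, output
\begin{equation}\label{eq:mlmc}
X=X_{n_0}+\sum_{k=1}^K\frac{B_k}{p_k}D_k,
\end{equation}
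computing $D_k$ only if $B_k=1$. The expected cost is at most $2n_0\le T$. The mean is $\E X_{n_K}$, so the squared bias is at most $Cd/(NT)$. The variance is at most $Cd/n_0+\sum_kCd/(n_kp_k)\le CdK^2/T$. Now apply \eqref{eq:bv}.
\end{proof}

\subsubsection{On the tradeoff between bias, variance and cost}

\begin{corollary}[Optimality of multilevel bias reduction]\label{cor:mlmc}
Suppose that a replica has expected cost at most $T\ge2$ and bias at most $\delta>0$ on $\F_1$, and that $d\sigma^2/(T\delta^2)\ge C$. Then
\[
T\,\sup_{f\in\F_1}\E_f|X-\E_fX|^2\ge c\,d\sigma^2\log^2\frac{d\sigma^2}{T\delta^2}.
\]
\end{corollary}
\begin{proof}
Let $V$ be the supremum and $N=\lfloor d/(T\delta^2)\rfloor$. By \eqref{eq:bv} and Theorem \ref{thm:random}, $N\delta^2+V\ge cd\log^2(eN)/T$. Since $N\delta^2\le d/T$, the claim follows.
\end{proof}

For $d=1$, the hard instances restricted to $[-\sigma,\sigma]$ have stochastic gradients of second moment $O(\sigma^2)$, as required in \cite{asi}. The product $O(\log^2(1/\delta))$ of cost and variance obtained there is therefore optimal among all estimators of polylogarithmic cost. The rare long runs in \eqref{eq:mlmc} are also necessary, since a cap on the running time brings back Proposition \ref{prop:reach}.

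\section{Exact minimizers}\label{sec:exact}

So far the replica could depend on $N$, and the bounds were uniform over a class. We now fix the algorithm and allow its cost and variance to depend on the objective in an arbitrary way.

\begin{theorem}[No exact averaging]\label{thm:exact}
Let $\sigma>0$ and $d\ge1$.
\begin{itemize}
\item[(a)] No replica satisfies $\E_f\tau<\infty$, $\E_f|X|^2<\infty$ and $\E_fX=x^*$ for every $f\in\F_\omega$.
\item[(b)] Consider an algorithm that queries forever, such that $\frac1n\sum_{t\le n}\mathrm{Law}(x_t)$ converges in total variation for every $f\in\F_\omega$. If $X_n$ is computed from its first $n$ answers and its seed, then $\sup_nn\,\E_f|X_n-x^*|^2=\infty$ for some $f\in\F_\omega$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider the Banach space of bounded holomorphic functions $h$ on $\{z\in\mathbb C:|\operatorname{Im}z|<\varrho\}$ that are real on $\R$. For $h$ in a small open ball $\mathcal U$ around $0$, the objective with gradient $x-h(x\cdot e_1)e_1$ lies in $\F_\omega$. Its minimizer is $\theta(h)e_1$, where $\theta(h)$ solves $\theta=h(\theta)$.

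Suppose that one of the statements fails. In case (a), let $X_n$ be the average of $n$ replicas, and let $\nu_{n,h}$ be the measure $\E_h\sum_{t\le\tau}\delta_{x_t\cdot e_1}$, which does not depend on $n$. In case (b), put $\tau=\infty$ and $\nu_{n,h}=\frac1n\sum_{t\le n}\mathrm{Law}_h(x_t\cdot e_1)$. In both cases
\[
V(h):=\sup_nn\,\E_h|X_n-\theta(h)e_1|^2<\infty\qquad\text{for all }h\in\mathcal U,
\]
and $\nu_{n,h}$ converges in total variation to a finite measure $\nu_h$. The laws $P_{n,h}$ of the data behind $X_n$ satisfy
\begin{equation}\label{eq:kl}
H(P_{n,h}|P_{n,h'})=\frac n2\int(h-h')^2\,d\nu_{n,h}.
\end{equation}
The laws of a transcript up to any fixed time are equivalent for different $h$. Hence every $\nu_h$ is absolutely continuous with respect to the single finite measure $\lambda=\sum_t2^{-t}\,\mathbb P_0(t\le\tau,\ x_t\cdot e_1\in\cdot\,)$.

The density of a finite transcript is continuous in $h$, so $V$ is lower semicontinuous by Fatou's lemma. By Baire's theorem, $V\le V_0<\infty$ on some open ball in $\mathcal U$. Adding small constants to $h$ moves $\theta(h)$ through an interval. We can therefore choose $h$ in this ball so that $\theta(h)$ is not an atom of $\lambda$.

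Fix $A>0$, and let $\psi(u)=\exp(-(u-\theta(h))^2/r^2)$. By dominated convergence, $A^2\int\psi^2d\nu_h\le1/8$ for some $r>0$. For large $n$, the function $h_n=h+A\psi/\sqrt n$ lies in the ball and $\theta(h_n)-\theta(h)\ge A/(2L\sqrt n)$. By \eqref{eq:kl}, also $H(P_{n,h}|P_{n,h_n})\le1/8$. Pinsker's inequality shows that any test between these two laws errs with probability at least $3/8$ under one of them. Applying this to the test that selects the minimizer nearer to $X_n$ gives $V_0\ge\frac38(A/4L)^2$. Since $A$ is arbitrary, this is a contradiction.
\end{proof}

\begin{remark}[The second moment is the threshold]
In \eqref{eq:mlmc}, take $K=\infty$, $n_k=2^k$ and $p_k=2^{-k}k^{-2}$. The expected cost is finite. For $1\le q<2$, the $k$th term has $L^q$ norm at most $C\sqrt d\,k^22^{k(1/2-1/q)}$, which is summable. This replica is unbiased on $\F_1$ and has finite moments of every order below two.
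\end{remark}

\section{Conclusion}\label{sec:conclusion}

For strongly convex objectives and the noise model \eqref{eq:oracle}, the three remedies of \cite{bkpp} can now be ranked in the worst case. Interacting particles gain the full factor $N$ over one run with a decreasing step-size. Averaged independent replicas of the same length gain a factor of order $1+(\log N)/d$. Random running times reduce their disadvantage to $\ell(N)^2$, where $\ell(N)$ counts the nested scales at which the class can hide a movement of the minimizer. This number is unbounded even for analytic objectives.

The lower bounds apply to every mirror map, while the matching upper bounds use the Euclidean one. Theorems \ref{thm:fixed} and \ref{thm:random} concern averages and say nothing about nonlinear ways of combining the replicas. We have not tracked the dependence on the condition number. The lower bounds of Sections \ref{sec:random} and \ref{sec:exact} use fresh noise at each query. It would be interesting to know whether the factor $\log^2N$ survives on $\F_1$ when smooth convex sample functions can be evaluated at several points.

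\appendix
\section{Auxiliary results for Section \ref{sec:random}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
For bounded $n$ use Lemma \ref{lem:sgd}, so let $n$ be large. Put $m=\lfloor n^{1/(16d)}\rfloor$ and $R=n^{-1/4}\le m^{-4d}$.

\emph{The estimator.} Let $y$ be the output of Lemma \ref{lem:sgd} with $\lfloor n/2\rfloor$ queries. Let $\mathbb B$ and $2\mathbb B$ be the closed balls in $\mathbb C^d$ with center $y$ and radii $R$ and $2R$. Consider the grid $y+j/m^2$, $j\in\{-m,\dots,m\}^d$. Make $n_0=\lfloor n/4\rfloor$ queries at its center and $n_j=\lfloor n/(4(2m+1)^d)\rfloor$ at each other node. To the average answer at node $j$, add $\mathrm i\zeta_j'/\sqrt{n_j}$, where the $\zeta_j'$ are independent standard Gaussians. The result is
\[
\nabla f(y+j/m^2)+\xi_j/\sqrt{n_j},
\]
where the $\xi_j$ have independent standard Gaussian real and imaginary parts. Let $\hat g$ be the tensor product Lagrange interpolant of these values. If $\hat g$ has exactly one zero in $\mathbb B$, let $X_n$ be its real part. Otherwise let $X_n=y$.

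\emph{The interpolation error.} In one variable, let $l_j$ be the Lagrange polynomials for the nodes $-m,\dots,m$, and let $w\in\mathbb C$ with $|w|\le\frac12$. Then $|l_0(w)|=\prod_{k=1}^m|1-w^2/k^2|\le C$. For $j\ne0$,
\[
|l_j(w)|=\frac{|w|}{|w-j|}\,\frac{(m!)^2}{(m+j)!\,(m-j)!}\,|l_0(w)|\le C|w| .
\]
On $2\mathbb B$ the rescaled coordinates satisfy $|w|\le2m^{2-4d}$. There the central basis polynomial of the grid is bounded by $C$, and each of the others by $Cm^{2-4d}$. In particular, the sum of their moduli is bounded.

The function $\nabla f(z)-z$ is bounded by $M$ on a polydisc of fixed radius around $y$, and interpolation reproduces the term $z$. In each coordinate, the nodes and the points of $2\mathbb B$ lie within $1/m$ of $y$. Hermite's contour formula therefore bounds the error of interpolating in one coordinate by $C(C/m)^{2m+1}\le Ce^{-m}$. Interpolating one coordinate at a time gives the same bound for the tensor product. Since $n_j^{-1/2}\le Cm^{d/2}n^{-1/2}$, adding the noise gives
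\begin{equation}\label{eq:interp}
\sup_{2\mathbb B}|\hat g-\nabla f|\le C\Bigl(e^{-m}+\frac{\Xi}{\sqrt n}\Bigr),\qquad\Xi=|\xi_0|+m^{-d}\sum_{j\ne0}|\xi_j| .
\end{equation}
By Jensen's inequality, $\E e^{c\Xi^2}\le C$. Together with Lemma \ref{lem:sgd}, this shows that the event
\[
\mathcal G=\{|y-x^*|\le R/2,\ \Xi\le n^{1/8}\}
\]
fails with probability at most $Ce^{-cn^{1/4}}$.

\emph{The zero.} On $\mathcal G$ the bound \eqref{eq:interp} is $o(R)$. By Cauchy's estimates, the Jacobian of $\hat g$ on $\mathbb B$ is $\nabla^2f(y)+o(1)$. Hence $z\mapsto z-\hat g(z)/L$ is $(1-\frac\mu{2L})$-Lipschitz on $\mathbb B$. It moves $x^*$ by $o(R)$, so it maps the ball of radius $R/2$ around $x^*$ into itself. Thus $\hat g$ has exactly one zero $z(\xi)$ in $\mathbb B$, and
\begin{equation}\label{eq:root}
|z(\xi)-x^*|\le C\bigl(e^{-m}+\Xi/\sqrt n\bigr).
\end{equation}
Outside $\mathcal G$ we have $|X_n-x^*|\le R+|y-x^*|$. These two bounds give $\E|X_n-x^*|^2\le C/n$.

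\emph{The bias.} On $\mathcal G$ the preceding argument applies to $\lambda\xi$ for all complex $|\lambda|<2$. The function $\lambda\mapsto z(\lambda\xi)$ is a uniform limit of fixed point iterates, so it is holomorphic. Its average over $|\lambda|=1$ is therefore $z(0)$. Multiplication by such a $\lambda$ preserves both $\Xi$ and the law of $\xi$ given $y$. Consequently
\[
\E\bigl[(z(\xi)-x^*)\ind_{\mathcal G}\bigr]=\E\bigl[(z(0)-x^*)\ind_{\mathcal G}\bigr],
\]
which has norm at most $Ce^{-m}$ by \eqref{eq:root}. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $Ce^{-cn^{1/4}}$ to the bias.
\end{proof}

\end{document}
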